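\documentclass[10pt,twocolumn,conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\A}{\set{A}}
\newcommand{\B}{\set{B}}
\newcommand{\C}{\set{C}}
\newcommand{\E}{\set{E}}
\newcommand{\I}{\set{I}}
\newcommand{\Q}{\set{Q}}
\newcommand{\R}{\set{R}}
\newcommand{\T}{\set{T}}
\newcommand{\X}{\set{X}}
\newcommand{\Y}{\set{Y}}
\newcommand{\Z}{\set{Z}}
\newcommand{\sessions}{\set{S}}
\newcommand{\GIn}{\Gamma^{\mathrm{In}}}
\newcommand{\Gbar}{\bar{\Gamma}^*}
\newcommand{\cl}[1]{\langle #1\rangle}
\DeclareMathOperator{\In}{In}

\title{Network Coding Capacity: Approximating the Linear Programming
Bound with Small Irreducible Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

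\begin{document}
\maketitle

\begin{abstract}
The linear programming (LP) bound for an acyclic network with
independent sources has one unknown for each irreducible set of source
and edge variables, and there may be exponentially many such sets. We
ask what is lost by keeping only those whose edges have total capacity
at most $t$. We show that rates of sum $h$ accepted by the truncated
program satisfy the full LP bound after scaling by $t/(t+h)$, whatever
the size of the network, and that this factor is best possible. The
same factor can be achieved when Ingleton's inequality or non-Shannon
inequalities are imposed. If all capacities are at least one, a rate
tuple can therefore be tested against the LP bound to within a factor
$1+\epsilon$ in time $2^{O(k)}n^{O(1+h/\epsilon)}$, for $k$ sources and
input length $n$. Under the Strongish Planted Clique Hypothesis, the
exponent must grow linearly in each of $h$ and $1/\epsilon$.
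\end{abstract}

\section{Introduction}

For a single multicast session, network coding achieves the min-cut
bound \cite{ACLY}. With several sessions, the standard outer bound is
the linear programming bound \cite{Yeung}, which collects all
consequences of the basic Shannon inequalities for the source and edge
variables. Its unknowns are the joint entropies of all sets of these
variables. The program is thus exponentially large in the number of
edges, even when the network carries just two sources of unit rate.

Thakor, Grant and Chan \cite{TGC09} approached this problem through
irreducible sets, in which no variable is determined by the others.
Their functional dependence bound is the least capacity $\Phi$ of an
irreducible set of edge variables that determines the whole network.
It was strengthened for independent sources in \cite{TGC16}, where it
is compared with the edge-cut bounds of \cite{KS,HKL}. For $k$ unicast
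sessions it can be approximated within a factor $O(\log^2k)$
\cite{SAD}. A second line of work keeps the exact LP value and removes
redundant unknowns and constraints \cite{TGC11,XTG,CTG,GYG}. To our
knowledge, neither line gives a program of subexponential size that is
guaranteed to come within $1+\epsilon$ of the LP bound, even for two
sources of bounded rate.

The functional dependence bound rests on one cheap irreducible set,
whereas the LP bound uses all irreducible sets, however expensive. This
suggests a question. \emph{How expensive are the irreducible sets that
the LP bound really needs?}

We answer it as follows. Keep only the sets whose edges have total
capacity at most $t$. If $L_t$ is the resulting bound on the sum rate
and $L$ is the LP bound, then
\begin{equation}\label{eq:harmonic}
  \frac1{L_t}\le\frac1L\le\frac1{L_t}+\frac1t .
\end{equation}
More generally, rates of sum $h$ accepted by the truncated program lie
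in the LP region after scaling by $t/(t+h)$, and no larger factor works
for all networks. In particular, the sets of capacity at most $\Phi$
already give the LP sum-rate bound within a factor two. When capacities
are at least one and the number of sources and the sum rate are
bounded, we obtain a polynomial-time approximation scheme for the LP
bound, with no restriction on the topology or the number of sinks.

The proof extends a solution from the cheap sets to all sets. We charge
a small price for the capacity of a set, so that an expensive set costs
more than all the sources together, and then minimize over supersets.
Minimizing a submodular function over supersets is classical
\cite{Lovasz}. The use of a cap to make large sets irrelevant appears
in the tangle matroids of \cite{GGRW}, in the matroids of \cite{BH},
and in a polymatroid built for undirected networks in
\cite[Sec.~8]{Gap}. Those works construct particular rank functions.
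Here the device is applied to an arbitrary solution of the truncated
program.

Section~\ref{sec:background} recalls the LP bound.
Section~\ref{sec:light} introduces light irreducible sets and the
truncated program, and Section~\ref{sec:bound} proves the main result.
Section~\ref{sec:lift} extends it to Ingleton and non-Shannon
inequalities. Section~\ref{sec:tight} contains the lower bounds on the
error and, under complexity assumptions, on the running time.

\emph{Notation}: Braces around singletons are omitted. A set function
is \emph{modular} if it has the form $\A\mapsto\sum_{v\in\A}\mu_v$, with
real $\mu_v$ of either sign. In \eqref{eq:harmonic}, $1/0=\infty$ and
$1/\infty=0$.

\section{Background}\label{sec:background}
\subsection{Pseudo Variables}

Following \cite{CG,TGC09}, we regard the elements of a finite set $\X$
as pseudo-variables, whose pseudo-entropy is a real function $g$ on
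$2^\X$ with $g(\emptyset)=0$. Write
$g(\A\mid\B)=g(\A\cup\B)-g(\B)$. The function $g$ is a
\emph{polymatroid} if it is non-decreasing and submodular. Let $\Gamma$
be the class of polymatroids, and let $\Gbar$ be the class of limits of
entropy functions. Let $\GIn$ consist of the polymatroids that satisfy
Ingleton's inequality
\begin{multline}\label{eq:ingleton}
 g(\A_{12})+g(\A_{13})+g(\A_{14})+g(\A_{23})+g(\A_{24})\\
 \ge g(\A_1)+g(\A_2)+g(\A_{34})+g(\A_{123})+g(\A_{124})
\end{multline}
for all $\A_1,\dots,\A_4\subseteq\X$, where
$\A_I=\bigcup_{\ell\in I}\A_\ell$. On each ground set, all three classes
are closed convex cones (see \cite{Yeung} for $\Gbar$). All three
contain the entropy functions of linear codes, and hence the
non-negative modular functions.

\subsection{Network Coding and Capacity Bounds}

A network is a directed acyclic graph with edge set $\E$ and capacities
$C_e>0$. Session $s\in\sessions$ has a source variable $Y_s$, located at
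a node $a(s)$ and demanded by a set of nodes $b(s)$. Edge $e$ has a
variable $U_e$. Let $\Y$ be the set of source variables and $\X$ the set
of all source and edge variables. Let $\In(u)$ be the set of variables
on edges entering the node $u$. If $e$ leaves $u$, the parent set
$\pi(U_e)$ consists of $\In(u)$ and the sources located at $u$.

\begin{definition}
For a class $\Delta\subseteq\Gamma$, the region $\R(\Delta)$ consists of
the tuples $R=(R_s)\ge0$ for which some $g\in\Delta$ satisfies
$g(Y_s)\ge R_s$ for all $s$, together with
\begin{align}
 g(\Y)&=\textstyle\sum_s g(Y_s), \tag{$\C_1$}\\
 g(U_e\mid\pi(U_e))&=0,\quad e\in\E, \tag{$\C_2$}\\
 g(Y_s\mid\In(u))&=0,\quad s\in\sessions,\ u\in b(s), \tag{$\C_3$}\\
 g(U_e)&\le C_e,\quad e\in\E. \tag{$\C_4$}
\end{align}
\end{definition}

The LP bound $\R(\Gamma)$ and the smaller region $\R(\Gbar)$ contain all
achievable rates \cite{Yeung}, and $\R(\GIn)$ contains all rates
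achievable by linear codes \cite{CG}. Let $L$ be the supremum of
$\sum_sR_s$ over $\R(\Gamma)$. Let $\Phi$ be the least total capacity of
a set of edge variables from which all of $\X$ can be derived by
repeated use of the dependencies $\C_2$ and $\C_3$. The functional
dependence bound \cite{TGC09} is $L\le\Phi$.

\section{Light Irreducible Sets}\label{sec:light}

We take irreducibility with respect to the acyclic dependence graph
given by the encoding constraints. Decoding is imposed separately.

\begin{definition}[Irreducible set]
A set $\B\subseteq\X$ is \emph{closed} if it contains $U_e$ whenever it
contains $\pi(U_e)$. Its closure $\cl\B$ is the smallest closed superset.
A set is \emph{irreducible} if no proper subset has the same closure. Put
\begin{align*}
 \partial\B&=(\B\cap\Y)\cup\{U_e\in\B:\pi(U_e)\not\subseteq\B\},\\
 c(\B)&=\textstyle\sum_{e:\,U_e\in\partial\B}C_e .
\end{align*}
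\end{definition}

Sources contribute nothing to $c$, and adjoining a source to $\B$ cannot
increase $c(\B)$.

\begin{lemma}\label{lem:c}
For every $\B$, the set $\partial\cl\B$ is the only irreducible set with
closure $\cl\B$, and $c(\cl\B)\le c(\B)$. The function $c$ is the sum of
a member of $\Gbar\cap\GIn$ and a modular function. In particular it is
submodular.
\end{lemma}
\begin{IEEEproof}
Every element of $\cl\B\setminus\partial\B$ is an edge variable whose
parents lie in $\cl\B$. Hence $\partial\cl\B\subseteq\partial\B$. This
gives the inequality, and shows that $\partial\cl\B$ lies in every set
with closure $\cl\B$. By induction along a topological order, the
closure of $\partial\cl\B$ is $\cl\B$. The first assertion follows.

Let $\set N_e=\pi(U_e)\cup U_e$ and
$r_e(\B)=|\B\cap\set N_e|-\mathbf 1[\set N_e\subseteq\B]$. This is the
entropy function of a uniformly random binary word of even weight
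indexed by $\set N_e$. Finally,
\[
 c(\B)=\sum_{e\in\E} C_e\bigl(r_e(\B)-|\B\cap\pi(U_e)|\bigr),
\]
which has the stated form.
\end{IEEEproof}

Fix $t>0$. Call $\B$ \emph{light} if $c(\cl\B)\le t$, and \emph{heavy}
otherwise. An irreducible set is thus light exactly when its edges have
total capacity at most $t$. Every subset of $\Y$ is light and
irreducible. The set $\X=\cl\Y$ is also light.

\begin{definition}[Truncated program]\label{def:trunc}
A function $g$ on $2^\X$ is \emph{$t$-truncated} if
\[
 g(\B)=\begin{cases}
  g(\partial\cl\B),&\B\text{ light},\\
  g(\B\cap\Y),&\B\text{ heavy}.
 \end{cases}
\]
The region $\R_t$ consists of the tuples $R\ge0$ for which some
$t$-truncated $g$ satisfies $g(\emptyset)=0$, $g(Y_s)\ge R_s$, $\C_1$,
$\C_4$ and, for all light closed $\A,\B$,
\begin{align}
 g(\A)&\le g(\B)\quad\text{if }\A\subseteq\B, \label{eq:mono}\\
 g(\A)+g(\B)&\ge g(\A\cup\B)+g(\A\cap\B), \label{eq:sub}\\
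 g(\A\cup Y_s)&=g(\A)\quad\text{if }\In(u)\subseteq\A,\ u\in b(s).
 \label{eq:dec}
\end{align}
Let $L_t$ be the supremum of $\sum_sR_s$ over $\R_t$.
\end{definition}

This is a linear program with one unknown for each light irreducible
set. A heavy set can occur on the smaller side of \eqref{eq:sub}, and
its edge variables are then simply discarded.

\begin{lemma}\label{lem:basic}
Let $g$ be feasible in Definition~\ref{def:trunc}. Then
$g(\B)\ge g(\B\cap\Y)\ge0$ for all $\B$, and
$g(\A\cup\B)\le g(\A)+g(\B)$ for light $\A,\B$. Moreover
$g(\T)=\sum_{Y_s\in\T}g(Y_s)$ for $\T\subseteq\Y$.
\end{lemma}
\begin{IEEEproof}
Sets with the same closure have the same value of $g$. The first claim
follows from \eqref{eq:mono} and, for heavy $\B$, the definition. The
second follows from \eqref{eq:sub} for $\cl\A,\cl\B$. It gives
\[
 g(\Y)\le g(\T)+\sum_{Y_s\notin\T}g(Y_s)\le\sum_sg(Y_s),
\]
and $\C_1$ forces equality.
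\end{IEEEproof}

\begin{lemma}\label{lem:restrict}
Let $f\in\Gamma$ satisfy $\C_1,\C_2,\C_4$ and $f(Y_s)\ge R_s$, and let it
satisfy \eqref{eq:dec} for light closed $\A$. Put $f_t(\B)=f(\B)$ for
light $\B$ and $f_t(\B)=f(\B\cap\Y)$ for heavy $\B$. Then $f_t\le f$, and
$f_t$ is feasible in Definition~\ref{def:trunc}.
\end{lemma}
\begin{IEEEproof}
By $\C_2$ and submodularity, $f(\cl\B)=f(\B)$, so $f_t$ is
$t$-truncated. Monotonicity gives $f_t\le f$. Since $f_t=f$ on light
sets, $f_t$ inherits \eqref{eq:mono}, \eqref{eq:sub}, $\C_1$, $\C_4$ and
the rate constraints. It inherits \eqref{eq:dec} because $\A\cup Y_s$ is
light whenever $\A$ is light and closed.
\end{IEEEproof}

\section{Truncated Linear Programming Bound}\label{sec:bound}

\begin{theorem}[Truncated LP Bound]\label{thm:main}
For every network and every $t>0$, we have $\R(\Gamma)\subseteq\R_t$.
Conversely, if $R\in\R_t$ and $h=\sum_sR_s$, then
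\[
 \frac{t}{t+h}\,R\in\R(\Gamma).
\]
\end{theorem}
\begin{IEEEproof}
For polymatroids $\C_3$ implies \eqref{eq:dec}, so the inclusion follows
from Lemma~\ref{lem:restrict}.

For the converse, let $g$ witness $R\in\R_t$. We may assume $h>0$. Put
$\lambda=t/(t+h)$, so that $(1-\lambda)t=\lambda h$, and write
$R(\B)=\sum_{Y_s\in\B}R_s$. Define
\begin{align}
 w(\B)&=\lambda\bigl(g(\B)-g(\B\cap\Y)+R(\B)\bigr)\notag\\
      &\qquad+(1-\lambda)c(\B),\label{eq:w}\\
 f(\A)&=\min\{w(\B):\A\subseteq\B\subseteq\X\}.\label{eq:f}
\end{align}
We show that $f$ witnesses $\lambda R\in\R(\Gamma)$. By
Lemma~\ref{lem:basic}, the term $R(\B)-g(\B\cap\Y)$ is modular, and
\begin{equation}\label{eq:lower}
 w(\B)\ge\lambda R(\B)+(1-\lambda)c(\B).
\end{equation}

\emph{The minimum in \eqref{eq:f} is attained at a light closed set.}
Taking the closure leaves $g$ and the sources unchanged and does not
increase $c$. So some minimizer is closed. A heavy closed set $\B$ is
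never a minimizer, since \eqref{eq:lower} gives
\[
 w(\B)>(1-\lambda)t=\lambda h=w(\X).
\]

\emph{Sources.} For $\T\subseteq\Y$ we have $w(\T)=\lambda R(\T)$.
Together with \eqref{eq:lower}, this gives $f(\T)=\lambda R(\T)$. Hence
$f(\emptyset)=0$, $f(Y_s)=\lambda R_s$, and $\C_1$ holds.

\emph{Polymatroid axioms.} By definition $f$ is non-decreasing. Given
$\A,\A'$, choose light closed minimizers $\B,\B'$. By \eqref{eq:sub} and
Lemma~\ref{lem:c},
\begin{align*}
 f(\A)+f(\A')&=w(\B)+w(\B')\\
 &\ge w(\B\cup\B')+w(\B\cap\B')\\
 &\ge f(\A\cup\A')+f(\A\cap\A').
\end{align*}

\emph{Encoding.} A closed minimizer for $\pi(U_e)$ contains $U_e$, which
gives $\C_2$.

\emph{Decoding.} Let $u\in b(s)$, and let $\B$ be a light closed
minimizer for $\In(u)$. If $Y_s\notin\B$, then \eqref{eq:dec} and
$c(\B\cup Y_s)\le c(\B)$ give
\[
 w(\B\cup Y_s)-w(\B)\le\lambda\bigl(R_s-g(Y_s)\bigr)\le0 .
\]
So some minimizer contains $Y_s$, which gives $\C_3$.

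\emph{Capacities.} We have
$f(U_e)\le w(U_e)\le\lambda C_e+(1-\lambda)C_e=C_e$.
\end{IEEEproof}

Informally, \eqref{eq:w} reserves a fraction $1-\lambda$ of every edge
for generic coded data. On a heavy set this data alone would exceed the
entropy of all the sources, so the missing value of $g$ is never needed.

\begin{corollary}\label{cor:sum}
Inequality \eqref{eq:harmonic} holds for all $t>0$. If $t\ge\Phi$, then
\[
 L\le L_t\le\min\{\Phi,\ (1+\Phi/t)L\}.
\]
\end{corollary}
\begin{IEEEproof}
Theorem~\ref{thm:main} gives $L\le L_t$, and $L\ge th/(t+h)$ for every
sum rate $h$ attained in $\R_t$. This proves \eqref{eq:harmonic}.

Now let $t\ge\Phi$, let $\B$ be a set of edge variables attaining
$\Phi$, and let $g$ be feasible. All subsets of $\B$ are light, so
$g(\B)\le\Phi$ by Lemma~\ref{lem:basic} and $\C_4$. Alternately take the
closure and adjoin a decodable source. Each step preserves lightness and
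the value of $g$, and the process ends at $\X$. Hence
$g(\Y)=g(\X)\le\Phi$. Thus $L_t\le\Phi$, and
$L_t\le(1+L_t/t)L\le(1+\Phi/t)L$.
\end{IEEEproof}

\begin{example}[Crossed demands]
Take two disjoint edges of unit capacity, each leading from one source
to the only sink of the other source. Either edge variable determines
the whole network, and $\Phi=1$. Each source is a function of the other
and independent of it, so $L=0$. Thus $\Phi$ is not within any factor of
$L$. In contrast, Corollary~\ref{cor:sum} gives $L_\Phi\le2L$ whenever
$0<\Phi<\infty$, and here $L_1=0$.
\end{example}

By \emph{testing $R$ to accuracy $\epsilon$} we mean correctly reporting
one of the two statements $R\notin\R(\Gamma)$ and
$R/(1+\epsilon)\in\R(\Gamma)$.

\begin{corollary}\label{cor:alg}
Suppose that all capacities are at least one, that $0<\epsilon\le1$, and
that the input is rational and has length $n$.
\begin{enumerate}
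\item A tuple $R$ of sum $h>0$ can be tested to accuracy $\epsilon$ in
time $2^{O(|\sessions|)}n^{O(1+h/\epsilon)}$.
\item If $L<\infty$, a number in $[L,(1+\epsilon)L]$ can be computed in
time $2^{O(|\sessions|)}n^{O(1+L/\epsilon)}$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
A light irreducible set has at most $t$ edges, so there are at most
$2^{|\sessions|}(|\E|+1)^t$ such sets. The truncated program can be
written down and solved in time polynomial in this number and $n$. For
the first part, decide whether $R\in\R_t$ with $t=h/\epsilon$.

For the second, compute $L_t$ for $t=1,2,4,\dots$ until
$L_t\le\epsilon t$. At that point $L\le L_t\le(1+\epsilon)L$. If
$L_t>\epsilon t$, Theorem~\ref{thm:main} gives
$L>\epsilon t/(1+\epsilon)\ge\epsilon t/2$. So the last value of $t$ is
at most $\max\{1,4L/\epsilon\}$.
\end{IEEEproof}

\section{Ingleton and Non-Shannon Bounds}\label{sec:lift}

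In this section $\Delta$ is either $\GIn$ or $\Gbar$. Consider an
inequality
\begin{equation}\label{eq:ineq}
 \sum_{i=1}^m\alpha_i\,g(\A_{I_i})\ge\sum_{j=1}^q\beta_j\,g(\A_{J_j})
\end{equation}
with positive coefficients, valid for all $g\in\Delta$ and all sets
$\A_1,\dots,\A_r$. By adding a multiple of $g(\emptyset)$ to one side,
we may assume $\sum_i\alpha_i=\sum_j\beta_j$.

The proof of Theorem~\ref{thm:main} does not carry over directly,
because minimizers $\B_i\supseteq\A_{I_i}$ need not be unions of the form
occurring in \eqref{eq:ineq}. We therefore lift \eqref{eq:ineq} to an
inequality whose larger side consists of $m$ unrelated sets.

Let $K$ be the convex cone of sums of a member of $\Delta$ and a modular
function. For $w\in K$ put $w^\downarrow(\A)=\min_{\B\supseteq\A}w(\B)$.

\begin{lemma}\label{lem:lower}
If $w\in K$, then $w^\downarrow-w^\downarrow(\emptyset)\in\Delta$.
\end{lemma}
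\begin{IEEEproof}
Absorbing the positive part of the modular function, write
$w(\B)=g(\B)-\sum_{v\in\B}\gamma_v$ with $g\in\Delta$ and
$\gamma_v\ge0$. Then $w^\downarrow(\A)$ is the minimum of
$g(\A\cup\T)-\sum_{v\in\T}\gamma_v$ over all $\T$. It is therefore
obtained from $g$ by applying, once for each $v$, the operation
\begin{equation}\label{eq:op}
 g'(\A)=\min\{g(\A),\ g(\A\cup v)-\gamma_v\}.
\end{equation}
This operation commutes with adding constants. Raising $\gamma_v$ above
$g(v)$ changes $g'$ only by a constant. So it suffices to prove
$g'\in\Delta$ when $0\le\gamma_v\le g(v)$. For $\Delta=\Gbar$ this
statement is a theorem of Mat\'u\v{s} and Csirmaz on contractions of
principal extensions \cite{MC}.

Let $\Delta=\GIn$. The function $g'$ is non-decreasing and vanishes at
$\emptyset$. It is submodular, being a partial minimum of the submodular
function $(\A,\T)\mapsto g(\A\cup\T)-\gamma_v|\T|$, where
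$\T\subseteq\{v\}$. To check \eqref{eq:ingleton}, let
$P\subseteq\{12,13,14,23,24\}$ index the terms on the left for which the
second entry attains the minimum in \eqref{eq:op}. It suffices to show
that \eqref{eq:ingleton} stays true for $g$ when $v$ is adjoined to the
terms in $P$ and to $|P|$ suitable terms on the right.

If $P$ is $\{12,13,14\}$, $\{12,23,24\}$, $\{13,23\}$ or $\{14,24\}$,
adjoin $v$ to $\A_1$, $\A_2$, $\A_3$ or $\A_4$ respectively. In every
other case with $|P|\le2$, the members of $P$ have distinct supersets
among $123$ and $124$. Adjoin $v$ to those terms. By submodularity the
left side gains at least as much as the right. In every other case with
$|P|\ge3$, the indices outside $P$ have distinct subsets among $1$ and
$2$. Adjoin $v$ to all four $\A_\ell$, and then undo this in the terms
outside $P$ and their chosen subsets. By submodularity the left side
loses no more than the right.
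\end{IEEEproof}

Let $\Omega$ be the set of subsets of $\{1,\dots,m\}$. For sets
$\B_1,\dots,\B_m\subseteq\X$ and $\Q\subseteq\Omega$, define
\begin{align*}
 \B[\Q]&=\bigl\{v\in\X:\{i:v\in\B_i\}\in\Q\bigr\},\\
 \Z_\ell&=\bigl\{P\in\Omega:P\supseteq\{i:\ell\in I_i\}\bigr\},
 \quad 1\le\ell\le r.
\end{align*}
If $\A_{I_i}\subseteq\B_i$ for all $i$, then $\A_\ell\subseteq\B[\Z_\ell]$
for all $\ell$, and hence
\begin{equation}\label{eq:contain}
 \A_{J_j}\subseteq\B[\Q]\quad\text{whenever }\Q\supseteq\Z_{J_j}.
\end{equation}

\begin{lemma}[Lifting]\label{lem:lift}
There are probability distributions $p_j$ on
$\{\Q:\Z_{J_j}\subseteq\Q\subseteq\Omega\}$, depending only on
\eqref{eq:ineq} and $\Delta$, such that
\begin{equation}\label{eq:lift}
 \sum_i\alpha_i\,w(\B_i)\ge\sum_j\beta_j\sum_\Q p_j(\Q)\,w(\B[\Q])
\end{equation}
for every ground set, every $w\in K$ and all $\B_1,\dots,\B_m$. For
Ingleton's inequality and $\Delta=\GIn$, the $p_j$ can be taken rational.
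\end{lemma}
\begin{IEEEproof}
The sets $\B[\{P\}]$ partition $\X$, so $\Q\mapsto w(\B[\Q])$ belongs to
$K$ on the ground set $\Omega$. It is thus enough to treat $\X=\Omega$
and $\B_i=\{P:i\in P\}$. Then $\B[\Q]=\Q$ and $\Z_{I_i}\subseteq\B_i$. By
Lemma~\ref{lem:lower}, \eqref{eq:ineq} and
$\sum_i\alpha_i=\sum_j\beta_j$,
\[
 \sum_i\alpha_iw(\B_i)\ge\sum_i\alpha_iw^\downarrow(\Z_{I_i})
 \ge\sum_j\beta_jw^\downarrow(\Z_{J_j}).
\]
For each tuple $\sigma=(\Q_1,\dots,\Q_q)$ with $\Q_j\supseteq\Z_{J_j}$,
put $D_\sigma(w)=\sum_i\alpha_iw(\B_i)-\sum_j\beta_jw(\Q_j)$. We have
shown that $\max_\sigma D_\sigma(w)\ge0$ on $K$. The convex cone
$\{(D_\sigma(w))_\sigma:w\in K\}$ therefore misses the open negative
orthant. A separating hyperplane gives a probability distribution $p$
with $\sum_\sigma p(\sigma)D_\sigma\ge0$ on $K$. Take the $p_j$ to be its
marginals. In the Ingleton case $K$ is a rational polyhedral cone, so the
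suitable $p$ form a non-empty rational polytope.
\end{IEEEproof}

Let $\I$ be any collection of inequalities \eqref{eq:ineq} valid on
$\Delta$, and let $\Gamma^\I$ be the class of polymatroids satisfying
them. Fix a lift \eqref{eq:lift} of each. Define $\R_t^\I$ as in
Definition~\ref{def:trunc}, requiring in addition that $g$ satisfy these
lifts for all light closed $\B_1,\dots,\B_m$.

\begin{theorem}\label{thm:lift}
For every network and every $t>0$, we have
$\R(\Delta)\subseteq\R_t^\I$. If $R\in\R_t^\I$ has sum $h$, then
$\frac{t}{t+h}R\in\R(\Gamma^\I)$.
\end{theorem}
\begin{IEEEproof}
A witness $f$ for a point of $\R(\Delta)$ satisfies \eqref{eq:lift}. So
does the function $f_t$ of Lemma~\ref{lem:restrict} when the $\B_i$ are
light, because $f_t\le f$ with equality on light sets.

For the converse, define $w$ and $f$ by \eqref{eq:w} and \eqref{eq:f}.
Only \eqref{eq:ineq} remains to be checked for $f$. Let $\B_i$ be a
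light closed minimizer for $\A_{I_i}$. For these sets, \eqref{eq:lift}
holds for $g$ by assumption, and for $c$ and all modular functions by
Lemmas~\ref{lem:c} and~\ref{lem:lift}. Hence it holds for $w$. Its left
side is $\sum_i\alpha_if(\A_{I_i})$, and by \eqref{eq:contain} its right
side is at least $\sum_j\beta_jf(\A_{J_j})$.
\end{IEEEproof}

The factor does not depend on the number or the length of the
inequalities. Three cases are worth recording.
\begin{itemize}
\item If $\I$ is Ingleton's inequality, then $\Gamma^\I=\GIn$, and one
fixed rational inequality is added for each five light irreducible sets.
So Corollary~\ref{cor:alg} also holds for the bound $\R(\GIn)$ on linear
codes.
\item If $\I$ is a fixed finite list of non-Shannon inequalities, such as
that of \cite{ZY}, then $\R_t^\I$ is an outer bound on capacity whose
size is polynomial in the number of light irreducible sets. Here
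Lemma~\ref{lem:lift} gives only the existence of the coefficients.
\item If $\I$ contains all linear information inequalities, then
$\Gamma^\I=\Gbar$. So inequalities among light sets determine even
$\R(\Gbar)$ to within the same factor.
\end{itemize}

\section{Tightness}\label{sec:tight}
\subsection{The Approximation Factor}

\begin{theorem}\label{thm:sharp}
Let $t,h>0$ and $\alpha>t/(t+h)$. There is a network with two sources,
and a tuple $R$ of sum $h$, such that $R$ lies in $\R_t$ and in every
$\R_t^\I$, while $\alpha R\notin\R(\Gamma)$.
\end{theorem}
\begin{IEEEproof}
Choose an integer $N$ so large that $\delta=t/(N-1)$ satisfies
$\delta<h$ and $(t+\delta)/(t+h)<\alpha$. Place $Y_1$ and $Y_2$ at
separate nodes. Join these to a node $o$ by edges with variables $U_1$
and $U_2$ and capacities $\delta$ and $h-\delta$. For $j=1,\dots,N$, add
a path $o\to v_j\to u$ whose edges have capacity $\delta$ and variables
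$W_j$ and $W_j'$. Each $v_j$ demands $Y_1$, and $u$ demands $Y_2$. Let
$R=(\delta,h-\delta)$.

Let $f\in\Gbar\cap\GIn$ describe independent sources of rates $R$, with
$U_2=Y_2$ and every other edge carrying $Y_1$. It satisfies all network
constraints except decoding at $u$. Let $\A\supseteq\In(u)$ be closed.
If $U_2\notin\A$, then $\partial\A$ contains $W_j$ or $W_j'$ for every
$j$, so $c(\A)\ge N\delta>t$. A light $\A$ therefore contains $U_2$, and
$f$ satisfies \eqref{eq:dec}. By Lemma~\ref{lem:restrict}, $f_t$
witnesses $R\in\R_t$. It satisfies all lifts, as in the proof of
Theorem~\ref{thm:lift}.

Suppose that $g$ witnesses $\alpha R\in\R(\Gamma)$. Decoding at $v_j$
gives $g(W_j\mid Y_1)=g(W_j)-g(Y_1)\le(1-\alpha)\delta$. Hence
\begin{align*}
 \alpha(h-\delta)\le g(Y_2\mid Y_1)&\le g(W_1,\dots,W_N\mid Y_1)\\
 &\le(1-\alpha)(t+\delta).
\end{align*}
This says $\alpha\le(t+\delta)/(t+h)$, a contradiction.
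\end{IEEEproof}

\begin{example}[No exact threshold]
In this network take $h=2$, an integer $t\ge2$ and $N=t+1$. All
capacities are one. In $\R(\Gamma)$ each rate is at most one, and the
last calculation excludes $(1,1)$. Hence $L<2=L_t=\Phi$. So no threshold
depending only on $\Phi$ makes the truncated program exact.
\end{example}

\subsection{The Running Time}

We use the following gap problem. Given $k\ge2$ and a graph on $N\ge k$
vertices, distinguish between
\begin{itemize}
\item[(a)] the graph has a $k$-clique;
\item[(b)] no $k$ vertices span more than $\binom k2/64$ edges.
\end{itemize}
The Strongish Planted Clique Hypothesis (SPCH) asserts that, for some
$\delta\in(0,\frac12)$, no $N^{o(\log N)}$-time algorithm detects a
clique of size $\lceil N^\delta\rceil$ planted in a uniformly random
graph. Under SPCH, no randomized algorithm solves the gap problem in time
$F(k)N^{o(k)}$. This is \cite[Theorem~8]{MRS}, in the gap form supplied
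by Lemmas 4 and 5 of that paper. Under the randomized Gap Exponential
Time Hypothesis (Gap-ETH), none solves it in time $F(k)N^{O(1)}$
\cite{CCK}. Here and below, $F$ is any computable function.

\begin{theorem}\label{thm:hard}
Consider testing a tuple of sum $h$ to accuracy $\epsilon$ on networks
with unit capacities, with input length $n$. Under SPCH, this cannot be
done
\begin{enumerate}
\item in time $F(|\sessions|,1/\epsilon)\,n^{o(1/\epsilon)}$, even for
$h\le2$;
\item in time $F(|\sessions|,h)\,n^{o(h)}$, even for $\epsilon=1/4$.
\end{enumerate}
Under randomized Gap-ETH, both statements hold with the exponents
replaced by $O(1)$.
\end{theorem}
\begin{IEEEproof}
Color the vertices of the graph at random with $k$ colors, and delete
the monochromatic edges. A given $k$-clique survives with probability at
least $e^{-k}$, and case (b) is preserved. Repeating $O(e^k)$ times, we
may thus assume that the graph is properly colored.

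A node $o$ holds a source $Y_0$ and a source $Y_p$ for each unordered
pair $p$ of colors. For each vertex $v$ there is an edge $o\to v$ with
variable $W_v$, and $v$ demands $Y_0$. For each graph edge $uv$ with
color pair $p$, there is a sink that demands $Y_p$ and has incoming edges
from $u$ and $v$. Fix $\eta\in(0,1)$, and put $\rho=4/(k-1)$,
$R_0=1-\eta$ and $R_p=\eta\rho$. As $\rho\binom k2=2k$, the sum rate is
$h=1-\eta+2k\eta$.

\emph{Case (a).} Let $g$ witness $\alpha R\in\R(\Gamma)$. Then
$g(W_v\mid Y_0)\le1-\alpha(1-\eta)$ for every $v$. The $k$ variables
$W_v$ of a clique determine all the $Y_p$. So
$2k\eta\alpha\le k(1-\alpha(1-\eta))$, that is, $\alpha\le1/(1+\eta)$.

\emph{Case (b).} We show that $R\in\R(\Gamma)$. First, any $j\le8k$
vertices span at most $j(k-1)/8=j/(2\rho)$ edges. For $j\le k/4$ use the
bound $\binom j2$. For $k/4<j\le k$ use $\binom k2/64$. For $j>k$,
averaging over $k$-subsets gives the bound $\binom j2/64$, and
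$j-1\le16(k-1)$.

For a set $\B$ of vertices and a set $\T$ of color pairs, let
$e_\T(\B)$ count the edges inside $\B$ whose color pair lies in $\T$. Put
\[
 z(\B,\T)=|\B|+\rho|\T|-\rho\,e_\T(\B).
\]
Each graph edge subtracts a multiple of the indicator that
$\B\cup\T$ contains a fixed triple, so $z$ is submodular. For
$|\B|\le8k$ we have
\begin{equation}\label{eq:z}
 z(\B,\T)\ge|\B|/2+\rho|\T| .
\end{equation}
Let $f_0(\A)$ be the minimum of $2k$ and all values $z(\B,\T)$ with
$\A\subseteq\B\cup\T$ and $|\B|\le8k$. This function is non-decreasing.
If $f_0(\A)$ and $f_0(\A')$ are both below $2k$, then by \eqref{eq:z}
their minimizers have fewer than $4k$ vertices each. Their union and
intersection are then admissible, and the submodular inequality for
$\A,\A'$ follows from that for $z$. If either value is $2k$, it follows
from monotonicity.

By \eqref{eq:z}, $f_0(\T)=\rho|\T|$ for every set of color pairs. So
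$f_0$ is a polymatroid in which the pairs are independent and together
have the maximum value $2k$. Also $f_0(v)\le1$. If $\B$ contains a graph
edge $uv$ with color pair $p$, adjoining $p$ to $\T$ does not increase
$z$. Hence $f_0(p\mid u,v)=0$.

Now identify $Y_p$ with $p$, identify $W_v$ and all edges leaving $v$
with $v$, and let $f_0$ ignore $Y_0$. Let $f_1(\A)$ be $1$ if $\A$
contains $Y_0$ or an edge variable, and $0$ otherwise. Both $f_0$ and
$f_1$ are polymatroids satisfying $\C_1$--$\C_4$, and
$\eta f_0+(1-\eta)f_1$ witnesses $R\in\R(\Gamma)$.

Testing $R$ to accuracy $\epsilon=\eta/2$ therefore separates the two
cases. The choice $\eta=1/(2k)$ gives $h<2$ and $1/\epsilon=4k$. The
choice $\eta=1/2$ gives $\epsilon=1/4$ and $h=k+1/2$. In both,
$|\sessions|=\binom k2+1$ and $n=N^{O(1)}$, so the cited lower bounds
apply.
\end{IEEEproof}

\section{Conclusion}

For an acyclic network with independent sources, the irreducible sets
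needed to approximate the LP bound are governed by the rate carried, and
not by the size of the network. Sets of capacity at most $h/\epsilon$
give accuracy $1+\epsilon$ at sum rate $h$, and in the worst case no
smaller threshold does. The same threshold suffices for the Ingleton
bound and for bounds from non-Shannon inequalities.

The resulting algorithm is still exponential in the number of sources.
Also, the networks of Theorem~\ref{thm:sharp} have many sinks for one
source. We do not know whether, for multiple unicast with unit
capacities, some threshold depending only on $\Phi$ gives the LP bound
exactly.

\end{document}
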